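\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\boldsymbol X}
\newcommand{\Z}{\boldsymbol Z}
\newcommand{\x}{\boldsymbol x}
\newcommand{\zero}{\boldsymbol 0}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\par}

\title{Detection boundaries for Granger causality in bivariate random coefficient integer-valued autoregressive processes based on modified negative binomial operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how weak the effect of one count series on another can be and still be detected from $n$ observations. The model is the bivariate random coefficient INAR(1) process with modified negative binomial operator and independent Beta prime coefficients, enlarged by cross effects. Its innovations may be dependent, and are assumed to have all moments and an atom at the origin. With the other parameters known, the detection boundary is found in every stationary, critical and explosive case. In the stationary case it is $n^{-1/\min(\tau,2)}$, with explicit logarithmic factors in borderline cases. When the affected series is the more persistent one and feeds back on the cause, $\tau$ is the tail index of neither series: it solves $E(\alpha_1\alpha_2)^\tau=1$. An explicit test is also constructed. It is valid for every sample size, uses no parameter of the model, and attains the boundary throughout the stationary region.
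\end{abstract}

\section{Introduction}
Thinning models are a standard description of counts observed over time. The first-order integer-valued autoregressive (INAR(1)) process was studied by Al-Osh and Alzaid (1987), and Zheng et al.\ (2007) allowed its coefficient to be random. Pedeli and Karlis (2011, 2013) developed bivariate versions with diagonal and with full coefficient matrices. Zhang et al.\ (2020) replaced binomial thinning by what is now called the modified negative binomial operator,
\begin{equation}\label{op}
\alpha\diamond x=\sum_{j=1}^{x+1}G_j,
\end{equation}
where the $G_j$ are independent geometric variables on $\{0,1,\dots\}$ with mean $\alpha$. Motivated by the heavy-tailed models of Gorgi (2020), Fan and Wang (2024) gave the coefficient in (\ref{op}) a Beta prime distribution and considered
\begin{equation}\label{FW}
X_{i,t}=\alpha_{i,t}\diamond X_{i,t-1}+Z_{i,t},\qquad i=1,2,
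\end{equation}
with dependent innovations.

The question in their application is whether drug offences affect domestic assaults. This is a question of causality in the sense of Granger (1969), and model (\ref{FW}) is its null hypothesis, since neither series enters the equation of the other. To answer it one has to add a term $\varepsilon\diamond X_{2,t-1}$ to the first equation and test $\varepsilon=0$. An effect in the opposite direction, which we call feedback, should be allowed as well.

Several lines of work bear on this problem. Chen and Lee (2017) gave a Bayesian causality test for counts. Bodik et al.\ (2024) and Bodik and Pasche (2024) identified causal relations from the extremes of heavy-tailed series. In linear models whose regressors have tail index $\kappa<2$, Davis et al.\ (1992) and Davis and Wu (1997) obtained estimation errors of order $n^{-1/\kappa}$. Random coefficients produce such tails, by Kesten (1973), Goldie (1991) and, for counts, Basrak and Kevei (2022). Damek et al.\ (2019) and Damek and Matsui (2022) found the marginal tails of triangular linear recursions, and Damek and Mentemeier (2025) studied joint extremes of diagonal ones. We know of no earlier detection boundary for Granger causality in a random coefficient count model.

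The rate for linear models does not carry over, because here the noise grows with the affected series. A large value of the cause is informative only if the affected series is much smaller at the same time. Under the assumptions of Section~\ref{S2} (independent Beta prime coefficients, and innovations with all moments and an atom at the origin), we prove the following.
\begin{enumerate}[(i)]
\item With or without stationarity, the smallest detectable effect is governed by $\sum_{t\le n}R_t^2$, where $R_t=(1+X_{2,t})/(1+X_{1,t})$.
\item In the stationary region $R_t$ has a power tail, whose order we find exactly. Under feedback its index can differ from both marginal tail indices.
\item With the other parameters known, these facts lead to the detection boundary for all values of the Beta prime shape parameters. It is polynomial, of order $e^{-c\sqrt n}$, or exponential, except in one region where even a fixed effect cannot be detected consistently.
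\item In the stationary region, one test attains the boundary with all parameters and the innovation law unknown.
\end{enumerate}

We reduce the testing problem to one-step Hellinger distances, as in Jacod and Shiryaev (2003). The branching representation is that of Kesten et al.\ (1975). The paths that produce the new index resemble the cascade paths of queueing networks (Foley and McDonald 2005), in which one coordinate grows first and then hands its size to the other. The test combines the supermartingales of Hoeffding (1963) over a geometric grid, as in Howard et al.\ (2021).

Section~\ref{S2} defines the process and gives its probabilistic properties. Section~\ref{S3} contains the detection boundaries, and Section~\ref{S4} the test. Section~\ref{S5} gives examples and Section~\ref{S6} concludes. All proofs are in the Appendix.

\section{Random coefficient BINAR(1) processes with cross effects}\label{S2}
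For $\varepsilon\in[0,1]$ and $b\ge0$, let $\X_0=\zero$ and
\begin{equation}\label{model}
\begin{aligned}
X_{1,t}&=\alpha_{1,t}\diamond X_{1,t-1}+\varepsilon\diamond X_{2,t-1}+Z_{1,t},\\
X_{2,t}&=\alpha_{2,t}\diamond X_{2,t-1}+b\diamond X_{1,t-1}+Z_{2,t},
\end{aligned}\qquad t\ge1.
\end{equation}
The following assumptions hold throughout.
\begin{enumerate}[(i)]
\item For $i=1,2$, the $\alpha_{i,t}$ are i.i.d.\ with density $x^{m_i-1}(1+x)^{-m_i-l-1}/B(m_i,l+1)$, where $l>1$ and $m_i>0$.
\item The vectors $\Z_t=(Z_{1,t},Z_{2,t})$ are i.i.d.\ on $\mathbb N_0^2$, have all moments, and satisfy $P(\Z_t=\zero)>0$.
\item These three sequences are independent. Given them, all counting variables in (\ref{model}) are independent.
\end{enumerate}

\begin{remark}
Model (\ref{FW}) is the case $\varepsilon=b=0$. Assumption (ii) covers the bivariate Poisson and bivariate negative binomial innovations used by Fan and Wang (2024). Their restriction $m_i<l$ is not imposed.
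\end{remark}

Write $P_\varepsilon$ for the law of the process and $\F_t=\sigma(\X_0,\dots,\X_t)$, and put
\[
U_t=1+X_{1,t},\qquad V_t=1+X_{2,t},\qquad R_t=V_t/U_t .
\]
Let $\kappa_i=l+1-m_i$, $\gamma_i=E\log\alpha_{i,t}$ and
\[
\lambda_i(s)=E\alpha_{i,t}^s=\frac{\Gamma(m_i+s)\Gamma(l+1-s)}{\Gamma(m_i)\Gamma(l+1)},\qquad -m_i<s<l+1 .
\]
Then $\lambda_i(\kappa_i)=1$. The number $\gamma_i$ increases with $m_i$ and vanishes at $m_i=l+1$. We call $\{m_1<l+1,\ m_2<l+1\}$ the stationary region.

Constants $c,C>0$, and those implied by $\asymp$, may depend on $l,m_1,m_2,b$, the innovation law and fixed exponents. They do not depend on $n$, $\varepsilon$ or the state. We write $|\x|=2+x_1+x_2$.

\begin{proposition}\label{erg}
In the stationary region, fix $0<\omega<\min(1,\kappa_1,\kappa_2)$. There are $\varepsilon_0\in(0,1]$ and $\rho<1$ with the following property. For $0\le\varepsilon\le\varepsilon_0$ the chain has a unique stationary law $\pi_\varepsilon$, which gives mass at least $c$ to $(0,0)$ and to $(0,1)$, and for every bounded $F$,
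\begin{equation}\label{mix}
\big|E_\varepsilon[F(\X_j)\mid \X_0=\x]-\pi_\varepsilon F\big|\le C\rho^j|\x|^\omega\sup_{\x'}\frac{|F(\x')|}{|\x'|^\omega}.
\end{equation}
\end{proposition}

In the stationary region define
\begin{equation}\label{tau}
\tau=\begin{cases}\kappa_2,& b=0\text{ or }m_1\le m_2,\\
\text{the positive root of }\lambda_1(s)\lambda_2(s)=1,& b>0\text{ and }m_1>m_2,\end{cases}
\end{equation}
and let $d=1$ if $b>0$ and $m_1=m_2$, and $d=0$ otherwise. In the second line of (\ref{tau}) we have $\lambda_2(\kappa_1)<1<\lambda_1(\kappa_2)$. By log-convexity the root is unique and $\kappa_1<\tau<\kappa_2$.

The next proposition gives the frequency of the informative observations.

\begin{proposition}\label{tail}
In the stationary region, under $\pi_0$ and for $y\ge1$,
\[
P(R>y)\asymp P(U=1,\ V>y)\asymp y^{-\tau}\log^d(ey).
\]
\end{proposition}

\begin{remark}
Let $b>0$ and $m_1>m_2$. Then $P(U>y)\asymp y^{-\kappa_1}$, and the feedback term gives $P(V>y)\ge cy^{-\kappa_1}$. So $\tau$ is the tail index of neither series. The mechanism behind it is that the first series rises, carries the second up with it, and then collapses while the second stays large. Seen backwards in time, a large value of $U$ is again multiplied at each step by a factor with approximately the law of $\alpha_1$. This symmetry of the Beta prime law produces the product $\alpha_1\alpha_2$.
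\end{remark}

\section{Detection boundaries}\label{S3}
We test $\varepsilon=0$ against $\varepsilon=\varepsilon_n\in(0,1]$, with all other parameters fixed. Let $\Delta_n$ be the total variation distance between the laws of $(\X_1,\dots,\X_n)$ under $P_0$ and $P_{\varepsilon_n}$. If $\Delta_n\to0$, the power of every test exceeds its size by at most $o(1)$. If $\Delta_n\to1$, both error probabilities of the likelihood ratio test tend to zero.

We call $r_n$ the \emph{detection boundary} if $\Delta_n\to0$ whenever $\varepsilon_n/r_n\to0$, and $\Delta_n\to1$ whenever $\varepsilon_n/r_n\to\infty$.

\subsection{A criterion that does not require stationarity}
Put $A_n=\sum_{t=0}^nR_t^2$.

\begin{theorem}\label{crit}
Let $m_1,m_2>0$ and $b\ge0$. If $\varepsilon_n^2A_n\to0$ in $P_0$-probability, then $\Delta_n\to0$. If $\varepsilon_n^2A_{n-1}\to\infty$ in $P_0$-probability, then $\Delta_n\to1$.
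\end{theorem}

\subsection{The boundary for all parameter values}
For $\tau>0$ and $d\in\{0,1\}$ let
\[
r_n(\tau,d)=\begin{cases}(n\log^dn)^{-1/\tau},&\tau<2,\\ (n\log^{d+1}n)^{-1/2},&\tau=2,\\ n^{-1/2},&\tau>2.\end{cases}
\]
The six cases of the following theorem cover all $m_1,m_2>0$ and $b\ge0$.

\begin{theorem}\label{main}
For the process (\ref{model}) the following statements hold.
\begin{enumerate}[(i)]
\item In the stationary region the detection boundary is $r_n(\tau,d)$, with $\tau$ and $d$ as in Section~\ref{S2}.
\item If $m_1\ge l+1$, $m_1>m_2$ and $b>0$, it is $r_n(\tau,0)$, where $\tau$ is now the positive root of $\lambda_1(-s)\lambda_2(s)=1$.
\item If $m_1=l+1>m_2$ and $b=0$, it is $r_{\sqrt n}(\kappa_2,0)$.
\item If $m_1>\max(l+1,m_2)$ and $b=0$, then $P_0\ll P_\varepsilon$ on the infinite path space for every $\varepsilon\in(0,1]$. Hence no test is consistent, even against a fixed effect.
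\item If $m_2=\max(m_1,l+1)$, then $\Delta_n\to0$ when $n^{-1/2}\log\varepsilon_n\to-\infty$, and $\Delta_n\to1$ when $n^{-1/2}\log\varepsilon_n\to0$.
\item If $m_2>\max(m_1,l+1)$, put $\gamma=\gamma_2-\max(\gamma_1,0)$. Then $\Delta_n\to0$ when $n^{-1/2}(\log\varepsilon_n+\gamma n)\to-\infty$, and $\Delta_n\to1$ when this quantity tends to $+\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The boundary is discontinuous in the feedback. Compare (ii) with (iv): an effect that cannot be detected consistently when $b=0$ is detectable at rate $n^{-1/2}$ or faster for every $b>0$.
\end{remark}

\section{Testing with unknown parameters}\label{S4}
The likelihood ratio test needs the parameters and the innovation law. In the stationary region they can be dispensed with. Let $B_t=\one\{X_{1,t}=0\}$. By (\ref{op}), on the event $\{X_{1,t-1}=0\}$,
\begin{equation}\label{zero}
E_\varepsilon(B_t\mid\F_{t-1})=p_\varepsilon(1+\varepsilon)^{-X_{2,t-1}},\qquad
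p_\varepsilon=\frac{P(Z_{1,t}=0)\,E(1+\alpha_{1,t})^{-1}}{1+\varepsilon}.
\end{equation}
So we ask whether a zero of the first series is repeated less often when the second series is large.

Fix a level $\delta\in(0,1)$ and let $N=\sum_{t=1}^n\one\{\X_{t-1}=\zero\}$. If $N=0$, do not reject. Otherwise put
\[
\underline p=\frac1N\Big(\sum_{t=1}^n\one\{\X_{t-1}=\zero\}B_t-\sqrt{\tfrac n2\log\tfrac2\delta}\Big),\qquad
w_t(h)=\one\{X_{1,t-1}=0\}\min(1,hX_{2,t-1}).
\]
The first half of the sample selects the scales. For $k=0,1,\dots$, let $h_k$ be the smallest $h$ with $\sum_{t\le n/2}w_t(h)^2\ge4^k$, and omit those $k$ for which there is none. From the second half compute
\[
S_k=\sum_{n/2<t\le n}w_t(h_k)(\underline p-B_t),\qquad Q_k=\sum_{n/2<t\le n}w_t(h_k)^2 .
\]
Reject $\varepsilon=0$ if, for some $k$,
\begin{equation}\label{test}
2^{-k}S_k-\tfrac18\,4^{-k}Q_k\ \ge\ \log\frac{2(k+1)(k+2)}\delta .
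\end{equation}

\begin{theorem}\label{adapt}
\begin{enumerate}[(i)]
\item Let $\{\X_t\}$ be any bivariate count process for which there is a constant $p$ with $E(B_t\mid\F_{t-1})=p$ on $\{X_{1,t-1}=0\}$ for all $t$. Then test (\ref{test}) rejects with probability at most $\delta$, for every $n$. This includes every model (\ref{model}) with $\varepsilon=0$.
\item Consider model (\ref{model}) in the stationary region, with $\varepsilon_0$ from Proposition~\ref{erg}. If $\varepsilon_n\le\varepsilon_0$ and $\varepsilon_n/r_n(\tau,d)\to\infty$, the test rejects with $P_{\varepsilon_n}$-probability tending to one.
\end{enumerate}
\end{theorem}

By Theorem~\ref{main}(i) this rate cannot be improved. In the stationary region, not knowing $l$, $m_1$, $m_2$, $b$ and the innovation law therefore costs nothing in the rate, not even a logarithm.

\section{Examples}\label{S5}
The preferred fit to the crime data in Fan and Wang (2024) has $l=5$ and $(m_1,m_2)\approx(0.68,0.94)$. At these values $\tau\approx5.06$, and the boundary is $n^{-1/2}$.

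For $b>0$ and $m_2<m_1<l+1$, equation (\ref{tau}) shows that $\tau<2$ exactly when
\[
m_1(m_1+1)m_2(m_2+1)>l^2(l-1)^2 .
\]
This holds for $l=5$ and $(m_1,m_2)=(4.5,3.7)$, although $\kappa_2=2.3$. The boundary is then $n^{-1/2}$ without feedback, and smaller by a power of $n$ with any amount of feedback.

For $l=2$ and $(m_1,m_2)=(2.5,1.6)$ we have $\kappa_1=1/2$, $\kappa_2=7/5$ and $\lambda_1(1)\lambda_2(1)=1$. The boundary is $n^{-5/7}$ if $b=0$ and $n^{-1}$ if $b>0$. In the second case the marginal tail of the cause would wrongly suggest $n^{-2}$.

\section{Conclusions}\label{S6}
For model (\ref{model}), the detectability of a cross effect is governed by the ratio of the two series. This gives the detection boundary for all values of the shape parameters, and a test that attains it in the stationary region without knowing the model. The results concern rates, and limiting power on the boundary itself is not determined. Outside the stationary region, attainment is proved only for the likelihood ratio test with the other parameters known.

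\section*{Appendix}
We use two published tail theorems. In both, $\alpha>0$ has a density, $E\alpha^\kappa=1$ for some $\kappa>0$, and $E\alpha^s<\infty$ for some $s>\kappa$.
\begin{itemize}
\item[(KG)] Let $(\alpha_t,J_t)$ be i.i.d., with $J_t>0$ and $EJ_t^\kappa<\infty$. The stationary solution of $Y_t=\alpha_tY_{t-1}+J_t$ satisfies $P(Y>y)\sim Cy^{-\kappa}$ with $C>0$ (Kesten 1973; Goldie 1991).
\item[(BK)] The same holds for the stationary law of a branching process whose offspring are geometric with i.i.d.\ random means $\alpha_t$, and whose immigration is independent, i.i.d., not identically zero and has a finite moment of order $\kappa$ (Basrak and Kevei 2022, Theorem~1 and Remark~1).
\end{itemize}
Under $P_0$, $\{U_t\}$ is such a branching process, with immigration $1+Z_{1,t}$.

We begin with three lemmas. In the first, $m,\kappa,\lambda$ refer to either coefficient.

\begin{lemma}\label{Lq}
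For $u,v\ge1$ let $q(u,v)=P(1+\alpha\diamond(u-1)=v)$. Then
\begin{equation}\label{q}
q(u,v)=\frac{u^{l+1}v^{m-1}\,e^{O(1/u+1/v)}}{B(m,l+1)(u+v)^{m+l+1}},\qquad
\Big|\log\frac{q(u,v+1)}{q(u,v)}\Big|\le\frac Cv .
\end{equation}
Moreover, for some $\beta=\beta(s)>0$,
\begin{align}
\sum_u u^{s-\kappa-1}q(u,v)&=\lambda(s)v^{s-\kappa-1}(1+O(v^{-\beta})),&&0<s<l+1,\label{back}\\
\sum_v v^{-s}q(u,v)&=\lambda(-s)u^{-s}(1+O(u^{-\beta})),&&0<s<m.\label{forw}
\end{align}
\end{lemma}

\begin{proof}
Integrating the negative binomial probabilities gives
\[
q(u,v)=\frac{\Gamma(u+v-1)\Gamma(u+l+1)\Gamma(v+m-1)}{B(m,l+1)\Gamma(u)\Gamma(v)\Gamma(u+v+m+l)} .
\]
The first claim follows from $\Gamma(x+a)/\Gamma(x)=x^ae^{O(1/x)}$. The ratio in the second equals $(u+v-1)(v+m-1)/[v(u+v+m+l)]$.

Insert (\ref{q}) in (\ref{back}) and put $z=u/v$. This gives $v^{s-\kappa-1}$ times a Riemann sum for
\[
\frac1{B(m,l+1)}\int_0^\infty z^{m+s-1}(1+z)^{-m-l-1}dz=\lambda(s).
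\]
The range $z\le v^{-1/2}$ contributes $O(v^{-(m+s)/2})$ to both the sum and the integral. On the remaining range they agree up to a factor $1+O(v^{-1/2})$. The proof of (\ref{forw}) is the same, with $z=v/u$.
\end{proof}

Let $\tau\in(0,l+1)$ be the exponent under consideration. Fix $\eta\in(0,1)$ with $\tau\eta<1$ and $\tau(1+\eta)<l+1$, and put $p_\pm=\tau(1\pm\eta)$. Define
\[
\chi(z)=\min(z^{1-\eta},z^{1+\eta}),\qquad \varphi(z)=\chi(z^\tau),\qquad f(z)=\int_0^z\!\!\int_x^\infty\frac{\chi(w)}{w^2}\,dw\,dx .
\]
The function $f$ is increasing, concave and Lipschitz, and $f(z)\asymp\min(z,z^{1-\eta})$.

\begin{lemma}\label{Lf}
Let $\xi=\alpha_2^\tau/\lambda_2(\tau)$, and let $\zeta>0$ be independent of $\xi$ with $E\zeta\le1$. Then $f(z)-Ef(z\xi\zeta)\ge c\chi(z)$ for all $z>0$. If $E\zeta=1$, then also $f(z)-Ef(z\xi\zeta)\le C\chi(z)E\zeta^{1+\eta}$.
\end{lemma}

\begin{proof}
By Taylor's formula,
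\[
f(z)+zf'(z)(w-1)-f(zw)=\int_1^w(w-x)\frac{\chi(zx)}{x^2}\,dx .
\]
We have $\chi(z)\chi(x)\le\chi(zx)\le\chi(z)\max(x^{1-\eta},x^{1+\eta})$. So the right side is at least $\chi(z)D(w)$, for a function $D$ that is positive when $w\ne1$, and at most $C\chi(z)(1+w^{1+\eta})$. For the first claim use Jensen's inequality $Ef(z\xi\zeta)\le Ef(z\xi)$ and take $w=\xi$. For the second take $w=\xi\zeta$.
\end{proof}

\begin{lemma}\label{LV}
Let $\varepsilon=0$, and let the process start from $\zero$ or be stationary. Let $\G$ be generated by all the $\alpha_{2,t}$, $\Z_t$ and $U_t$, and put $\bar V_t=E(V_t\mid\G)$. Then
\begin{equation}\label{Vbar}
\bar V_t=\alpha_{2,t}\bar V_{t-1}+1+Z_{2,t}+bU_{t-1},
\end{equation}
and $E[\varphi(aV_t)\mid\G]\asymp\varphi(a\bar V_t)$ for every $\G$-measurable $a>0$.
\end{lemma}

\begin{proof}
Given $\G$, $\{V_t\}$ is a branching process with geometric offspring and $1+Z_{2,t}+b\diamond X_{1,t-1}$ immigrants at time $t$. This gives (\ref{Vbar}).

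Put $\Pi_0=1$ and $\Pi_j=\alpha_{2,t}\cdots\alpha_{2,t-j+1}$. Composing geometric generating functions shows that the number of descendants at time $t$ of one individual from time $t-j$ has generating function
\[
1+\frac{\Pi_j\theta}{1-(\Pi_1+\dots+\Pi_j)\theta}
\]
at the point $1+\theta$. Take $\theta=1/(4\bar V_t)$. Since $\sum_j\Pi_j\le\bar V_t$, this value is at most $1+2\Pi_j\theta$. The immigrants of time $t-j$ therefore contribute to $E[(1+\theta)^{V_t}\mid\G]$ a factor at most
\[
(1+2\Pi_j\theta)^{1+Z_{2,t-j}}(1-2b\Pi_j\theta)^{-U_{t-j-1}}\le\exp\{4\theta\Pi_j(1+Z_{2,t-j}+bU_{t-j-1})\}.
\]
Hence $E[(1+\theta)^{V_t}\mid\G]\le e$. Thus $V_t/\bar V_t$ has conditional mean one and bounded conditional moments of every order. The upper bound follows, and the lower bound follows from the Paley--Zygmund inequality.
\end{proof}

\pf{Proposition \ref{erg}}
Write $u=1+x_1$ and $v=1+x_2$. Conditional Jensen and subadditivity give, for one step from $\x$,
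\[
EU_1^\omega\le\lambda_1(\omega)u^\omega+\varepsilon^\omega v^\omega+C,\qquad
EV_1^\omega\le\lambda_2(\omega)v^\omega+b^\omega u^\omega+C .
\]
Both $\lambda_i(\omega)$ are below one. Put $L(\x)=Ku^\omega+v^\omega\asymp|\x|^\omega$. Choosing $K$ large and then $\varepsilon_0$ small, we obtain $\rho_1<1$ such that for all $\varepsilon\le\varepsilon_0$,
\begin{equation}\label{drift}
E_\varepsilon[L(\X_1)\mid\X_0=\x]\le\rho_1L(\x)+C\,\one\{|\x|\le1/\varepsilon_0\}.
\end{equation}
On each finite set, the probabilities of moving to $(0,0)$ and to $(0,1)$ are bounded below uniformly in $\varepsilon$. Harris' theorem gives (\ref{mix}), with constants that depend only on those in the drift and minorization conditions (Hairer and Mattingly 2011). By (\ref{drift}), $\pi_\varepsilon L\le C$, which gives the lower bounds on $\pi_\varepsilon$. \qed

\medskip
We shall often use the following consequence. The law $P_\varepsilon$ is the stationary law conditioned on $\X_0=\zero$, an event of probability at least $c$. So upper bounds on expectations of nonnegative variables, and convergence in probability, pass from the stationary process to $P_\varepsilon$.

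\pf{Proposition \ref{tail}}
Work with the stationary process indexed by $\mathbb Z$, and put $\psi(y)=y^{-\tau}\log^d(ey)$. We prove that
\begin{equation}\label{goal}
E\varphi(R_0/y)\le C\psi(y),\qquad E[\varphi(V_0/y);\,U_0=1]\ge c\psi(y).
\end{equation}
This suffices. The first bound gives $P(R_0>y)\le C\psi(y)$. Summing this over dyadic ranges shows that the values $V_0\notin[y/K,Ky]$ contribute at most $CK^{-\tau\eta/2}\psi(y)$ to the second expectation. For a large fixed $K$ it follows that $P(U_0=1,V_0\ge y/K)\ge c\psi(y)$.

\textbf{Step 1:} The time reversal of $\{U_t\}$.

Let $\pi$ be the law of $U_0$. By (\ref{q}) and (BK),
\[
\sum_u\pi(u)q(u,v)\asymp v^{-1}E\min\{(U_0/v)^{l+1},(v/U_0)^{m_1}\}\asymp v^{-\kappa_1-1}.
\]
By assumption (ii), convolution with the law of $Z_{1,t}$ preserves this estimate, and also (\ref{back}). Hence $\pi(u)\asymp u^{-\kappa_1-1}$.

The sequence $U_0,U_{-1},\dots$ is Markov, with kernel $\hat P(u,u')=\pi(u')P(U_1=u\mid U_0=u')/\pi(u)$. For $0<s<l+1$ put $g_s(u)=u^{s-\kappa_1-1}/\pi(u)\asymp u^s$. By (\ref{back}),
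\begin{equation}\label{rev}
\hat Pg_s(u)=\lambda_1(s)g_s(u)(1+O(u^{-\beta})).
\end{equation}
So $\hat Pg_s\le\lambda'g_s+C$ for any $\lambda'>\lambda_1(s)$. By iteration,
\begin{equation}\label{grow}
\hat P^jg_s\le C\lambda^jg_s\qquad\text{for any fixed }\lambda>\max(1,\lambda_1(s)).
\end{equation}

Suppose that $b>0$ and $m_1>m_2$. By (\ref{rev}), $|\hat Pg_\tau-\lambda_1(\tau)g_\tau|\le Cg_s$ for some $s\in(\kappa_1,\tau)$, and $1<\lambda_1(s)<\lambda_1(\tau)$. By (\ref{grow}) the limit $g=\lim_j\lambda_1(\tau)^{-j}\hat P^jg_\tau$ exists and equals $g_\tau+O(g_s)$. It is a nonnegative eigenfunction, and it is positive because $\hat P$ is. Thus
\begin{equation}\label{eig}
\hat Pg=\lambda_1(\tau)g,\qquad g(u)\asymp u^\tau .
\end{equation}

\textbf{Step 2:} Reduction to the feedback term.

By Lemma~\ref{LV} we may replace $V_0$ in (\ref{goal}) by $\bar V_0=\Sigma'+b\Sigma$, where
\[
\Sigma'=\sum_{j\ge0}\Pi_j(1+Z_{2,-j}),\qquad \Sigma=\sum_{j\ge0}Y_j,\qquad Y_j=\Pi_jU_{-j-1},
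\]
and $\Pi_j=\alpha_{2,0}\cdots\alpha_{2,1-j}$. The $\Pi_j$ are independent of $\{U_t\}$.

By (KG), $\Sigma'$ and $\sum_j\Pi_j$ have tails of order $y^{-\kappa_2}$. Hence $E\varphi(\Sigma'/y)\le Cy^{-\tau}$. Since $\bar V_0\ge\sum_j\Pi_j$, the lower bound in (\ref{goal}) holds whenever $\tau=\kappa_2$ and $d=0$. This settles the case $b=0$. From now on $b>0$.

\textbf{Step 3:} From the sum to its terms.

Let $\Sigma_j=\sum_{i\ge j}Y_i$ and $T_j=\Sigma_j/Y_j\ge1$. Let $\mathcal H_j$ be generated by $\Pi_0,\dots,\Pi_j$ and $U_0,\dots,U_{-j-1}$. For $0<s<\tau$ we have $\lambda_2(s)\max(1,\lambda_1(s))<1$. By (\ref{grow}), $E[(Y_{j+i}/Y_j)^s\mid\mathcal H_j]$ decays geometrically in $i$, uniformly in $j$ and the conditioning. Hence $E(T_j^s\mid\mathcal H_j)\le C$.

The function $\varphi(z)z^{-p_-}$ is nondecreasing and $\varphi(z)z^{-p_+}$ is nonincreasing. So $\varphi(z)-\varphi(z-x)\asymp(x/z)\varphi(z)$ for $0\le x\le z$. With $a=1/(yU_0)$ this gives
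\[
cT_j^{-1}\varphi(aY_j)\le\varphi(a\Sigma_j)-\varphi(a\Sigma_{j+1})\le CT_j^{p_+-1}\varphi(aY_j).
\]
Since $p_+-1<\tau$, conditioning on $\mathcal H_j$ and summing over $j$ gives
\begin{equation}\label{green}
E[\varphi(a\Sigma)\mid U_0]\asymp\sum_{j\ge0}E[\varphi(aY_j)\mid U_0].
\end{equation}

\textbf{Step 4:} The case $m_1>m_2$.

Put $M_j=(a\Pi_j)^\tau g(U_{-j-1})\asymp(aY_j)^\tau$. By (\ref{eig}) and $\lambda_1(\tau)\lambda_2(\tau)=1$, the ratio $M_{j+1}/M_j$ has, given $\mathcal H_j$, the form $\xi\zeta$ of Lemma~\ref{Lf} with $E\zeta=1$. By (\ref{grow}) with $s=p_+$, $E\zeta^{1+\eta}\le C$. Also $E[f(M_j)\mid U_0]\le CE[M_j^{1-\eta}\mid U_0]\to0$, by the geometric decay in Step~3.

Summing both inequalities of Lemma~\ref{Lf} over $j$ shows that (\ref{green}) is of order $E[f(M_0)\mid U_0]$. This is at most $Cy^{-\tau}$ by (\ref{eig}), and at least $cy^{-\tau}$ when $U_0=1$. So (\ref{goal}) holds.

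\textbf{Step 5:} The case $m_1\le m_2$.

Now $\tau=\kappa_2\le\kappa_1$. The same summation with $\zeta=1$ gives $\sum_jE\varphi(z\Pi_j)\asymp f(z^\tau)$. Each $U_{-j-1}$ has law $\pi$ and $a\le1/y$. So (\ref{green}) and (BK) give
\[
E\varphi(a\Sigma)\le CEf((U_0/y)^\tau)\le C\psi(y).
\]

It remains to prove the lower bound when $\kappa_1=\kappa_2$, and we may take $y$ large. Let $J=\lceil\theta\log y\rceil$. If $\theta>0$ is small enough, then for $z\le\sqrt y$,
\[
\sum_{j\ge J}E\varphi(z\Pi_j/y)\ge c(z/y)^\tau-C(z/y)^{p_+}\lambda_2(p_+)^J\ge\tfrac c2(z/y)^\tau .
\]
By (\ref{mix}),
\[
\sum_u|\hat P^j(1,u)-\pi(u)|=\sum_u\frac{\pi(u)}{\pi(1)}\big|P(U_j=1\mid U_0=u)-\pi(1)\big|\le C\rho^j .
\]
Together with (BK), this gives $z_0$ and $\theta'\in(0,1/2)$ such that $P(z\le U_{-j-1}<2z\mid U_0=1)\ge cz^{-\tau}$ for $j\ge J$ and $z_0\le z\le y^{\theta'}$. So each power of two in this range contributes at least $cy^{-\tau}$ to (\ref{green}) at $U_0=1$. Their number is of order $\log y$. \qed

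\pf{Theorem \ref{crit}}
Write $\varepsilon=\varepsilon_n$. Let $a_t$ be the Hellinger affinity $\sum\sqrt{pp'}$ between the conditional laws of $\X_t$ given $\F_{t-1}$ under $P_0$ and $P_\varepsilon$. We first show that
\begin{equation}\label{hell}
1-a_t\le CE_0[\min(1,\varepsilon R_t)^2\mid\F_{t-1}],\qquad -\log a_t\ge c\log(1+\varepsilon^2R_{t-1}^2).
\end{equation}
Condition on $\F_{t-1}$. Put $u=U_{t-1}$, $\mu=\varepsilon V_{t-1}$, $Y=1+\alpha_{1,t}\diamond X_{1,t-1}$ and $D=\varepsilon\diamond X_{2,t-1}$. Then $Y$ has law $q(u,\cdot)$, and $D$ is independent of it. Moreover $ED=\mu$, $\operatorname{Var}D\le2\mu$ and $E(3/2)^D\le e^\mu$.

\textbf{Step 1:} The upper bound.

The vector $\X_t$ is obtained from $Y$ under $P_0$, and from $Y+D$ under $P_\varepsilon$, by the same Markov kernel. So it suffices to compare the laws of $Y$ and $Y+D$.

By (\ref{q}), $|q(u,v-j)/q(u,v)-1|$ is at most $Cj/v$ for $j<v/2$, and at most $Cv^C$ for all $j$. Here $q(u,\cdot)$ is zero at nonpositive arguments. For $v\ge10\mu$,
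\[
P(D\ge v/2)\le\frac{e^\mu-1}{(3/2)^{v/2}-1}\le C\mu e^{-v/10}.
\]
Hence $|P(Y+D=v)/q(u,v)-1|\le C\mu/v$ for $v\ge10\mu$. The set $\{v<10\mu\}$ has mass at most $P(Y<10\mu)$ under both laws. Therefore $1-a_t\le CE\min(1,\mu/Y)^2$.

The event $\{Z_{1,t}=0,\ 1+\alpha_{2,t}\diamond X_{2,t-1}\ge V_{t-1}\}$ is independent of $Y$ and has probability at least $c$, by (\ref{q}). On it, $\varepsilon R_t\ge\mu/Y$ under $P_0$. This proves the first inequality in (\ref{hell}).

\textbf{Step 2:} The lower bound.

By (\ref{q}), $q(u,v)\ge c/u$ for $u/2\le v\le u$. So the probabilities of $\{U_t\le u\}$ under the two laws differ by at least
\[
P(Z_{1,t}=0)\,P(u-D<Y\le u)\ge cE\min(D,u)/u\ge c\min(1,\mu/u),
\]
where the last step uses the mean and variance of $D$. Hence $1-a_t\ge c\min(1,\varepsilon R_{t-1})^2$.

By Markov's inequality, $\{U_t>\mu/2\}$ has $P_0$-probability at most $Cu/\mu$. By Chebyshev's inequality, its complement has $P_\varepsilon$-probability at most $8/\mu$. Hence $a_t\le C(\varepsilon R_{t-1})^{-1/2}$. These two bounds give the second inequality in (\ref{hell}).

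\textbf{Step 3:} Conclusion.

All transition probabilities are positive. Let $\Lambda_t$ be the likelihood ratio of $P_\varepsilon$ to $P_0$ on $\F_t$. Then $\Delta_n=E_0(1-\Lambda_n)^+$, and $\sqrt{\Lambda_t}/\prod_{s\le t}a_s$ is a $P_0$-martingale with mean one.

Suppose that $\varepsilon^2A_{n-1}\to\infty$. Then $\prod_{t\le n}a_t\le(1+\varepsilon^2A_{n-1})^{-c}\to0$. So $\Lambda_n\to0$ in probability and $\Delta_n\to1$.

Suppose that $\varepsilon^2A_n\to0$. Stop the sum $\sum_{t\le n}\min(1,\varepsilon R_t)^2$ when it first exceeds one. The stopped sum is bounded, so it tends to zero in mean, and so does its compensator. By (\ref{hell}), $\sum_{t\le n}(1-a_t)\to0$ in probability.

Given $\theta\in(0,1)$, let $\sigma$ be the largest $t\le n$ with $\sum_{s\le t}(1-a_s)\le\theta$. It is a stopping time, because $a_s$ is predictable. The martingale gives $E_0\sqrt{\Lambda_\sigma}\ge1-\theta$, so that $E_0(\sqrt{\Lambda_\sigma}-1)^2\le2\theta$. Since $P_0(\sigma=n)\to1$ and $\theta$ is arbitrary, $\Lambda_n\to1$ in probability and $\Delta_n\to0$. \qed

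\pf{Theorem \ref{main}}
All probabilities refer to $\varepsilon=0$ in (\ref{model}). For the pair $(\tau,d)$ under consideration and $0<h\le1$, let
\[
\Psi(h)=\begin{cases}h^\tau\log^d(e/h),&\tau<2,\\ h^2\log^{d+1}(e/h),&\tau=2,\\ h^2,&\tau>2.\end{cases}
\]
This function is regularly varying at zero with positive index, and $n\Psi(r_n(\tau,d))\asymp1$. So $n\Psi(\varepsilon_n)$ tends to $0$ or $\infty$ when $\varepsilon_n/r_n(\tau,d)$ does. Note also that $\varepsilon_n^2A_n\to0$ as soon as $\sum_{t\le n}\min(1,\varepsilon_nR_t)^2\to0$.

\textbf{Step 1:} Case (i).

Let $F_h(\x)=\one\{x_1=0\}\min(1,hx_2)^2$. Under $\pi_0$, Proposition~\ref{tail} gives
\[
E\min(1,hR)^2\asymp\pi_0F_h\asymp\Psi(h).
\]
If $n\Psi(\varepsilon_n)\to0$, Theorem~\ref{crit} therefore gives $\Delta_n\to0$.

Since $F_h(\x)\le(h|\x|)^\omega$ and $\omega<\tau$, (\ref{mix}) and Proposition~\ref{tail} give
\[
|\operatorname{Cov}(F_h(\X_0),F_h(\X_j))|\le C\rho^jE[F_h(\X_0)(h|\X_0|)^\omega]\le C\rho^j\Psi(h).
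\]
By Chebyshev's inequality, for any deterministic finite sets of times $\mathcal T$,
\begin{equation}\label{sums}
\sum_{t\in\mathcal T}F_h(\X_t)\to\infty\text{ in probability whenever }|\mathcal T|\Psi(h)\to\infty .
\end{equation}
As $F_h(\X_t)\le h^2R_t^2$, Theorem~\ref{crit} completes this case.

\textbf{Step 2:} Comparison with random walks.

Let $H_{i,t}=\sum_{s=1}^t\log\alpha_{i,s}$, and put
\[
L_{i,t}=H_{i,t}-\min_{0\le k\le t}H_{i,k},\qquad W_{i,t}=\sum_{k=0}^te^{H_{i,t}-H_{i,k}}\in[e^{L_{i,t}},(t+1)e^{L_{i,t}}].
\]
Define $U^0_t\le U_t$ and $V^0_t\le V_t$ by deleting the innovations and the feedback, and keeping the same counting variables. Then $\{V^0_t\}$ is independent of $\{U_t\}$. If $b=0$, then $\{U^0_t\}$ is independent of $\{V_t\}$.

By induction on generating functions, given the coefficients, $U^0_t$ and $V^0_t$ are geometric on $\{1,2,\dots\}$ with means $W_{1,t}$ and $W_{2,t}$. Such a variable is below $\theta$ times its mean with probability at most $\theta$. Given the coefficients, $U_t$ has mean at most $CW_{1,t}$, and the mean of $V_t$ follows from (\ref{Vbar}). Markov's inequality and the Borel--Cantelli lemma give, almost surely,
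\begin{equation}\label{rw}
\begin{gathered}
\log U_t=L_{1,t}+O(\log t),\qquad \log V_t\ge L_{2,t}-O(\log t),\\
\log V_t\le\max_{0\le k\le t}\big(H_{2,t}-H_{2,k}+\one\{b>0\}L_{1,k-1}\big)+O(\log t),
\end{gathered}
\end{equation}
where $L_{1,-1}=0$.

\textbf{Step 3:} Cases (iv), (v) and (vi).

In case (iv), $\gamma_1>\max(\gamma_2,0)$. By (\ref{rw}) and the strong law, $R_t$ decays exponentially. By (\ref{hell}) and the conditional Borel--Cantelli lemma, $\sum_t(1-a_t)<\infty$ $P_0$-almost surely. For locally equivalent laws this implies $P_0\ll P_\varepsilon$, by the theorem of Kabanov, Liptser and Shiryaev (Shiryaev 1996, Chapter~VII, \S6).

In cases (v) and (vi), $\gamma=\gamma_2-\max(\gamma_1,0)\ge0$. Since $\max_{t\le n}|H_{i,t}-\gamma_it|=O_P(\sqrt n)$, (\ref{rw}) gives $\log A_n=2\gamma n+O_P(\sqrt n)$. With Theorem~\ref{crit} this proves (vi) and the first half of (v).

For the second half, use $\log A_{n-1}\ge2\max_{t<n}(L_{2,t}-L_{1,t})-O_P(\log n)$. By Donsker's theorem this maximum, divided by $\sqrt n$, converges in law to the supremum over $[0,1]$ of one of the following:
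\begin{itemize}
\item a reflected Brownian motion, if $\gamma_1<0=\gamma_2$;
\item a difference of two independent reflected Brownian motions, if $\gamma_1=\gamma_2=0$;
\item a Brownian motion, if $\gamma_1=\gamma_2>0$.
\end{itemize}
Each supremum is positive almost surely, by scaling and Blumenthal's zero-one law. This proves (v).

\textbf{Step 4:} Case (iii).

Here $(\tau,d)=(\kappa_2,0)$ and $H_1$ is a centred random walk with finite variance. We use the classical bound $P(\max_{k\le t}H_{1,k}\le x)\le C(1+x)/\sqrt t$ for $x\ge0$, which also holds for $-H_1$ (Kozlov 1976).

Fix $\omega<\min(1,\kappa_2)$. By (BK), $E\min(1,hV_t/u)^2\le C\Psi(h/u)\le C\Psi(h)u^{-\omega}$. Moreover $E(U_t^0)^{-\omega}\le CEe^{-\omega L_{1,t}}\le C/\sqrt t$, because $L_{1,t}$ has the law of $\max_{k\le t}H_{1,k}$. By the independence of $U^0$ and $V$,
\[
\sum_{t\le n}E\min(1,\varepsilon_nR_t)^2\le C\sqrt n\,\Psi(\varepsilon_n).
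\]
This gives $\Delta_n\to0$ below the stated boundary.

For the converse, let $\sigma_0=0<\sigma_1<\cdots$ be the descending ladder epochs of $H_1$. Then $P(\sigma_1>t)\le C/\sqrt t$, so $\sigma_k=O_P(k^2)$. Also
\[
W_{1,\sigma_k}\le1+\sum_{j=1}^k(\sigma_j-\sigma_{j-1})\,e^{H_{1,\sigma_k}-H_{1,\sigma_j}} .
\]
The two factors of each term are independent, so $\sup_kEW_{1,\sigma_k}^{1/4}<\infty$. Hence the variables $U_{\sigma_k}$ are tight.

Given $\theta>0$, Markov's inequality now provides $c_\theta$ and $K_\theta$ such that, with probability at least $1-\theta$, at least $c_\theta\sqrt n$ times $t<n$ have $U_t\le K_\theta$. These times are independent of $V^0$. The process $V^0-1$ is the second coordinate of a model in the stationary region with $b=0$ and $\Z_t=\zero$, so (\ref{sums}) applies to it on these times. Thus $\varepsilon_n^2A_{n-1}\to\infty$ in probability if $\sqrt n\,\Psi(\varepsilon_n)\to\infty$.

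\textbf{Step 5:} Case (ii), comparison with a linear recursion.

The function $\lambda_1(-s)\lambda_2(s)$ is log-convex, has slope $\gamma_2-\gamma_1<0$ at zero, and diverges at $l+1$. So $\tau$ exists, and $\tau<l+1\le m_1$. Let $R^*_t$ be the stationary solution of
\[
R^*_t=(\alpha_{2,t}R^*_{t-1}+b)/\alpha_{1,t}.
\]
By (KG), $E\min(1,hR^*_t)^2\asymp\Psi(h)$.

Take $\omega<\min(1,\tau)$, so that $\rho_2=E(\alpha_2/\alpha_1)^\omega<1$. The values of $\min(1,hx)^2$ at $x$ and $x'$ differ by at most $2(h|x-x'|)^\omega$. Replacing $R_0^*$ by an independent copy therefore shows that the lag-$j$ covariance of $\min(1,hR^*_t)^2$ is at most $C\rho_2^j\Psi(h)$. As in Step~1, the sum of $(\varepsilon_nR_t^*)^2$ over an interval of length proportional to $n$ tends to $0$ or $\infty$ in probability when $n\Psi(\varepsilon_n)$ does.

Almost surely, for all large $t$, the coefficients at time $t$ lie in $[t^{-C},t^C]$ and the innovations are at most $t$. Chebyshev's inequality and Borel--Cantelli then show that, for all large $t$ with $U_{t-1}\ge\exp(t^{1/4})$,
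\begin{equation}\label{lin}
U_t=\alpha_{1,t}U_{t-1}(1+O(t^{-2})),\qquad V_t=(\alpha_{2,t}V_{t-1}+bU_{t-1})(1+O(t^{-2})).
\end{equation}
If $m_1>l+1$, the condition on $U_{t-1}$ holds for all large $t$, by (\ref{rw}). The errors in (\ref{lin}) are summable, so $R_t/R^*_t$ stays between two positive random constants. Theorem~\ref{crit} then gives the boundary.

Let $m_1=l+1$ and $\theta>0$. By (\ref{rw}) and Donsker's theorem there is $c_\theta>0$ such that, for large $n$, the condition holds throughout $[(1-c_\theta)n,n]$ with probability at least $1-\theta$. On this interval $R_t$ is then at least half of the solution of the linear recursion started from zero at its left end. That solution differs from $R^*$ by $O_P(1)$ in $\ell^2$ norm. Hence $\Delta_n\to1$ if $n\Psi(\varepsilon_n)\to\infty$.

\textbf{Step 6:} Case (ii), the remaining bound for $m_1=l+1$.

Now $\lambda_1(-s)$ exceeds one and is strictly increasing for $s>0$. For small $\omega>0$ let
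\[
k_0(u)=(u^\tau+u^{\tau-\omega})^{-1}=u^{-\tau}-u^{-\tau-\omega}+O(u^{-\tau-2\omega}).
\]
By (\ref{forw}) and $\lambda_1(-\tau-\omega)>\lambda_1(-\tau)$, there is $u_0$ such that $\sum_vq(u,v)k_0(v)\le\lambda_1(-\tau)k_0(u)$ for $u\ge u_0$. Since $\lambda_1(-\tau)>1$, the function $k(u)=\min(k_0(u),k_0(u_0))$ satisfies this inequality for all $u$. It is nonincreasing, and $k(u)\asymp u^{-\tau}$.

Put $\bar R_t=\bar V_t/U_t$ and $M_t=(h\bar V_t)^\tau k(U_t)\asymp(h\bar R_t)^\tau$. With $Y=1+\alpha_{1,t}\diamond X_{1,t-1}\le U_t$,
\[
M_t\le(h\alpha_{2,t}\bar V_{t-1})^\tau k(Y)+h^\tau\big[\bar V_t^\tau-(\alpha_{2,t}\bar V_{t-1})^\tau\big]k(Y).
\]
Given all variables up to time $t-1$, the first term has the form $M_{t-1}\xi\zeta$ of Lemma~\ref{Lf}, with $E\zeta\le1$. By (\ref{Vbar}), the second has conditional mean at most $Ch^\tau(1+\bar R_{t-1}^{(\tau-1)^+})$. Since $f$ is increasing and Lipschitz, Lemma~\ref{Lf} and summation over $t$ give
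\[
\sum_{t\le n}E\varphi(h\bar R_t)\le Ch^\tau\sum_{t\le n}\big(1+E\bar R_t^{(\tau-1)^+}\big).
\]
All terms are finite, by induction on $t$.

Take $h=1$. Since $(\tau-1)^+<p_-$, the moments on the right can be absorbed into the left side, at the cost of a term $Cn$. So the sum on the right is at most $Cn$. Now take $h=1/y$ and apply Lemma~\ref{LV} to get $\sum_{t\le n}P(R_t>y)\le Cny^{-\tau}$. Therefore $\sum_{t\le n}E\min(1,\varepsilon_nR_t)^2\le Cn\Psi(\varepsilon_n)$, and Theorem~\ref{crit} completes the proof. \qed

\pf{Theorem \ref{adapt}}
(i) By Hoeffding's lemma, for predictable weights $w_t\in[0,1]$ and real $\theta$,
\begin{equation}\label{hoef}
E\exp\Big\{\theta\sum_tw_t\big(E(B_t\mid\F_{t-1})-B_t\big)-\frac{\theta^2}8\sum_tw_t^2\Big\}\le1 .
\end{equation}
Taking $w_t=\one\{\X_{t-1}=\zero\}$, bounding $\sum_tw_t^2$ by $n$ and optimizing $\theta$ gives $P(\underline p>p)\le\delta/2$.

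The weights $w_t(h_k)$ are predictable for $t>n/2$. By (\ref{hoef}) with $\theta=2^{-k}$, the probability that $\underline p\le p$ and (\ref{test}) holds for a given $k$ is at most $\delta/[2(k+1)(k+2)]$. These bounds sum to $\delta/2$.

(ii) Write $\varepsilon=\varepsilon_n$. We have $n\Psi(\varepsilon)\to\infty$ and $w_t(h)^2=F_h(\X_{t-1})$.

\textbf{Step 1:} $\pi_\varepsilon F_\varepsilon\ge c\Psi(\varepsilon)$ for all $0<\varepsilon\le\varepsilon_0$.

For $\varepsilon$ bounded away from zero this follows from $\pi_\varepsilon(0,1)\ge c$. Suppose that $\pi_\varepsilon F_\varepsilon/\Psi(\varepsilon)\to0$ along a sequence $\varepsilon\to0$. Let $K\to\infty$ so slowly that $K\varepsilon\to0$ and $K^2\pi_\varepsilon F_\varepsilon/\Psi(\varepsilon)\to0$. Since $\Psi(K\varepsilon)/\Psi(\varepsilon)\to\infty$, there are sample sizes $n'$ with $n'\Psi(\varepsilon)\to0$ and $n'\Psi(K\varepsilon)\to\infty$.

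By Step~1 of the preceding proof, the total variation distance between $P_0$ and $P_\varepsilon$ at these sample sizes tends to zero. By (\ref{sums}), $\sum_{t<n'}F_{K\varepsilon}(\X_t)\to\infty$ under $P_0$. Under $P_\varepsilon$ this sum has mean at most $Cn'K^2\pi_\varepsilon F_\varepsilon\to0$. This is a contradiction.

\textbf{Step 2:} Concentration under the alternative.

We claim that for $h\le\varepsilon\le\varepsilon_0$, all $\x$ and all $r$,
\begin{equation}\label{clus}
E_\varepsilon\Big[\sum_{t=1}^rF_h(\X_t)\,\Big|\,\X_0=\x\Big]\le C+r\,\pi_\varepsilon F_h .
\end{equation}
For $|\x|\le1/\varepsilon$ this follows from (\ref{mix}), because $F_h(\x')\le(\varepsilon|\x'|)^\omega$. In general, let $\sigma$ be the first time at which $|\X_t|\le1/\varepsilon$. By the strong Markov property it suffices to bound the sum up to $\sigma$ by a constant. By (\ref{q}),
\[
P_\varepsilon(X_{1,t+1}=0\mid\F_t)\le CU_t^{-m_1}(1+\varepsilon)^{-V_t}\le C(\varepsilon|\X_t|)^{-m_1}.
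\]
Apply (\ref{drift}) from the first visit to the set $\{2^i<\varepsilon|\x|\le2^{i+1}\}$, where $i\ge0$. It shows that the expected number of visits to this set before $\sigma$ is at most $C$. So the expected sum up to $\sigma$ is at most $C\sum_i2^{-im_1}$, which proves (\ref{clus}).

Let $S$ be the sum of $F_h(\X_t)$ over an interval of times, for the stationary process. Expanding the square and using (\ref{clus}) gives $ES^2\le CES+(ES)^2$. Thus $S/ES\to1$ in probability whenever $ES\to\infty$, and this convergence passes to $P_\varepsilon$.

\textbf{Step 3:} One of the selected scales works.

Choose $k$ with $4^k\le n\pi_\varepsilon F_\varepsilon/4<4^{k+1}$. By Step~1, $k\to\infty$. By continuity there is $h_-\in(0,\varepsilon)$ with $n\pi_\varepsilon F_{h_-}=4^k$.

By Step~2, the sum of $w_t(h_-)^2$ over either half of the sample is $(\frac12+o_P(1))4^k$. The sum of $w_t(\varepsilon)^2$ over the first half is at least $(2+o_P(1))4^k$. Hence, with probability tending to one, $h_k$ exists and
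\[
h_-<h_k\le\varepsilon,\qquad Q_k\ge4^k/3 .
\]

By (\ref{zero}) there is $c_0>0$ such that $p_\varepsilon-E_\varepsilon(B_t\mid\F_{t-1})\ge c_0w_t(h)$ on $\{X_{1,t-1}=0\}$ for all $h\le\varepsilon$. By (\ref{hoef}) with $\theta=-2c_0$,
\[
\sum_{n/2<t\le n}w_t(h_k)\big(E_\varepsilon(B_t\mid\F_{t-1})-B_t\big)\ge-\tfrac14c_0Q_k-O_P(1).
\]
By Proposition~\ref{erg}, $N\ge cn$ with probability tending to one. Hence $\underline p=p_\varepsilon+O_P(n^{-1/2})$. Also $\sum_{t>n/2}w_t(h_k)\le\sqrt{nQ_k}$. Combining these bounds,
\[
S_k\ge\tfrac34c_0Q_k-O_P(1+\sqrt{Q_k})\ge\tfrac12c_0Q_k
\]
with probability tending to one. The left side of (\ref{test}) is then at least $c2^k$, while the right side is $O(\log k)$. So the test rejects. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Al-Osh, M. A., and A. A. Alzaid. 1987. First-order integer-valued autoregressive (INAR(1)) process. \textit{Journal of Time Series Analysis} 8:261--275.
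\item Basrak, B., and P. Kevei. 2022. Limit theorems for branching processes with immigration in a random environment. \textit{Extremes} 25:623--654. Numbering as in arXiv:2002.00634.
\item Bodik, J., M. Palu\v s, and Z. Pawlas. 2024. Causality in extremes of time series. \textit{Extremes} 27:67--121.
\item Bodik, J., and O. C. Pasche. 2024. Granger causality in extremes. arXiv:2407.09632.
\item Chen, C. W. S., and S. Lee. 2017. Bayesian causality test for integer-valued time series models with applications to climate and crime data. \textit{Journal of the Royal Statistical Society Series C} 66:797--814.
\item Damek, E., and M. Matsui. 2022. Tails of bivariate stochastic recurrence equation with triangular matrices. \textit{Stochastic Processes and their Applications} 150:147--191.
\item Damek, E., M. Matsui, and W. \'Swi\c{a}tkowski. 2019. Componentwise different tail solutions for bivariate stochastic recurrence equations with application to GARCH(1,1) processes. \textit{Colloquium Mathematicum} 155:227--254.
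\item Damek, E., and S. Mentemeier. 2025. Hidden regular variation for stochastic recursions with diagonal matrices. arXiv:2510.23130.
\item Davis, R. A., K. Knight, and J. Liu. 1992. M-estimation for autoregressions with infinite variance. \textit{Stochastic Processes and their Applications} 40:145--180.
\item Davis, R. A., and W. Wu. 1997. M-estimation for linear regression with infinite variance. \textit{Probability and Mathematical Statistics} 17:1--20.
\item Fan, Y., and D. Wang. 2024. Bivariate first-order random coefficient integer-valued autoregressive processes based on modified negative binomial operator. arXiv:2404.17843.
\item Foley, R. D., and D. R. McDonald. 2005. Large deviations of a modified Jackson network: stability and rough asymptotics. \textit{Annals of Applied Probability} 15:519--541.
\item Goldie, C. M. 1991. Implicit renewal theory and tails of solutions of random equations. \textit{Annals of Applied Probability} 1:126--166.
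\item Gorgi, P. 2020. Beta-negative binomial auto-regressions for modelling integer-valued time series with extreme observations. \textit{Journal of the Royal Statistical Society Series B} 82:1325--1347.
\item Granger, C. W. J. 1969. Investigating causal relations by econometric models and cross-spectral methods. \textit{Econometrica} 37:424--438.
\item Hairer, M., and J. C. Mattingly. 2011. Yet another look at Harris' ergodic theorem for Markov chains. In \textit{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Basel: Birkh\"auser.
\item Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58:13--30.
\item Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon. 2021. Time-uniform, nonparametric, nonasymptotic confidence sequences. \textit{Annals of Statistics} 49:1055--1080.
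\item Jacod, J., and A. N. Shiryaev. 2003. \textit{Limit Theorems for Stochastic Processes}. 2nd ed. Berlin: Springer.
\item Kesten, H. 1973. Random difference equations and renewal theory for products of random matrices. \textit{Acta Mathematica} 131:207--248.
\item Kesten, H., M. V. Kozlov, and F. Spitzer. 1975. A limit law for random walk in a random environment. \textit{Compositio Mathematica} 30:145--168.
\item Kozlov, M. V. 1976. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \textit{Theory of Probability and its Applications} 21:791--804.
\item Pedeli, X., and D. Karlis. 2011. A bivariate INAR(1) process with application. \textit{Statistical Modelling} 11:325--349.
\item Pedeli, X., and D. Karlis. 2013. Some properties of multivariate INAR(1) processes. \textit{Computational Statistics and Data Analysis} 67:213--225.
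\item Shiryaev, A. N. 1996. \textit{Probability}. 2nd ed. New York: Springer.
\item Zhang, Q., D. Wang, and X. Fan. 2020. A negative binomial thinning-based bivariate INAR(1) process. \textit{Statistica Neerlandica} 74:517--537.
\item Zheng, H., I. V. Basawa, and S. Datta. 2007. First-order random coefficient integer-valued autoregressive processes. \textit{Journal of Statistical Planning and Inference} 137:212--229.
\end{list}

\end{document}
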